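# VARIATIONAL MONTE CARLO — THE GENERALIZATION BOUND FROM A COMPARISON OF TWO POINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of the covering number bound of Eigel, Schneider, Trunschke and Wolf for the generalization error of empirical risk minimization. In each ball of a covering, one fixed point of large cost is compared with the best element of the model class. No uniform approximation of the cost functional is established, and only one Lipschitz estimate is made. The theorem is obtained in full, with twice the original covering radius. A least squares example shows that the argument also works where the usual uniform estimate fails.

## 1. INTRODUCTION

This note concerns an estimate which links *Machine Learning* with the numerical analysis of *high-dimensional partial differential equations*. In the *Variational Monte Carlo* method of Eigel, Schneider, Trunschke and Wolf [1], a cost functional $\mathcal J$ is replaced by a sample average $\mathcal J_N$, which is minimized over a compact, possibly non-convex model class. The main result [1, Theorem 4.12] bounds the probability of a large *generalization error* by a covering number times the probability of a large quadrature error at a single point. Our aim is a simpler proof of this result.

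The proof in [1] follows Cucker and Smale [2]. It bounds the generalization error by the supremum of $|\mathcal J-\mathcal J_N|$, transfers both functionals to a finite net, and takes a union bound. The most economical version known to us uses a one-sided supremum, as in the lecture notes of Sutherland [3]. Net arguments with Lipschitz estimates for both functionals are also standard in stochastic programming, see [4, Theorem 5.18] and the recent account in [5, Remark 3]. A reduction to the uniform error is likewise the starting point of [6].

For *finite* classes a more direct argument is classical. One bounds, separately for each element of large cost, the probability that it is selected. This is the reasoning behind Occam's razor [7]. Kleywegt, Shapiro and Homem-de-Mello [8] carry it out for sample averages by comparing each such element with a true minimizer. Their work is the closest to ours, and we take the comparison from it. The idea of covering only the unwanted parameters goes back at least to Wald [9]. His method, like bracketing [10, Chapter 3], needs deviation estimates for envelopes of the loss, which the pointwise hypothesis of [1] does not supply.

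Our observation is that the finite argument applies directly to a whole ball, provided the ball is represented by a point which itself has large cost. The cost of this point is known by its choice, so $\mathcal J$ never has to be transferred from one point to another. What remains is one line of inequalities for $\mathcal J_N$. We know of no earlier proof of the theorem in this form, although an argument this short may be folklore.

Section 2 fixes the notation. Section 3 contains the theorem, its proof and a comparison with the net argument. Section 4 separates the two methods on a least squares problem, and Section 5 assesses the result.

## 2. VARIATIONAL SETTING

We work in the setting of [1]. The *model class* $\mathcal M$ is a non-empty compact subset of a Hilbert space $\mathcal V$, and $(\Omega,\Sigma,\rho)$ is a probability space. The *loss* $\ell:\mathcal V\times\Omega\to\mathbb R$ is continuous in its first argument and integrable in its second. For independent samples $x^1,\dots,x^N$ with law $\rho$, put

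$$\mathcal J(\Phi):=\int_\Omega \ell(\Phi;x)\,\mathrm d\rho(x),\qquad \mathcal J_N(\Phi):=\frac1N\sum_{i=1}^N\ell(\Phi;x^i).$$

Choose minimizers

$$\Phi^\circ\in\operatorname*{arg\,min}_{\Phi\in\mathcal M}\mathcal J(\Phi),\qquad \widehat\Phi\in\operatorname*{arg\,min}_{\Phi\in\mathcal M}\mathcal J_N(\Phi),$$

which are called $\Phi^{*(\mathcal M)}$ and $\Phi^{*(\mathcal M,N)}$ in [1]. The first is deterministic and the second depends on the samples. The *generalization error* is

$$\mathcal E_{\rm gen}:=\mathcal J(\widehat\Phi)-\mathcal J(\Phi^\circ)\ge0 .$$

If $\widehat\Phi$ is not selected measurably, everything below holds with outer probability.

## 3. CONVERGENCE ANALYSIS

Two assumptions from [1] are relevant, and we keep their labels.

- **Boundedness**: For some $C_1>0$ and every $\Phi\in\mathcal M$,
$$|\ell(\Phi;x)|\le C_1\quad\text{for almost all }x. \tag{A1}$$

- **Lipschitz continuity on $\mathcal M$**: For some $C_2>0$ and all $\Phi,\Psi\in\mathcal M$,
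$$|\ell(\Phi;x)-\ell(\Psi;x)|\le C_2\|\Phi-\Psi\|_{\mathcal V}\quad\text{for almost all }x. \tag{A2}$$

As usual, the null set in (A2) can be taken independent of the pair: apply (A2) on a countable dense subset of $\mathcal M$ and extend by continuity. Thus $\mathcal J_N$ is almost surely $C_2$-Lipschitz on $\mathcal M$, and we discard the exceptional samples. Assumption (A1) is used only for the explicit estimate in Corollary 3.6.

### 3.1. Generalization error

**Definition 3.1** (covering number and pointwise bound). *For $r>0$, let $\nu(\mathcal M,r)$ be the least number of open balls of radius $r$ in $\mathcal V$ whose union contains $\mathcal M$. For $t>0$, let $\delta(t,N)$ be any number such that*

$$\mathbb P\big[\,|\mathcal J(\Phi)-\mathcal J_N(\Phi)|>t\,\big]\le\delta(t,N)\qquad\text{for each fixed }\Phi\in\mathcal M .$$

**Theorem 3.2.** *Assume* (A2). *Then, for every $\varepsilon>0$,*

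$$\mathbb P[\mathcal E_{\rm gen}>\varepsilon]\le 2\,\nu\Big(\mathcal M,\frac{\varepsilon}{4C_2}\Big)\,\delta\Big(\frac\varepsilon4,N\Big).$$

**Remark 3.3.** *Theorem 4.12 of [1] is the same inequality with the radius $\varepsilon/(8C_2)$. It follows because $\nu(\mathcal M,r)$ is non-increasing in $r$. Requiring the centers of the balls to lie in $\mathcal M$ can only increase $\nu$, so that convention is covered as well.*

*Proof of Theorem 3.2.* Call $\Psi\in\mathcal M$ *bad* if

$$\mathcal J(\Psi)-\mathcal J(\Phi^\circ)>\varepsilon. \tag{1}$$

We have to bound the probability that $\widehat\Phi$ is bad. Cover $\mathcal M$ by $\nu(\mathcal M,\frac{\varepsilon}{4C_2})$ balls of radius $\frac{\varepsilon}{4C_2}$. It suffices to show $\mathbb P[\widehat\Phi\in B]\le2\delta(\frac\varepsilon4,N)$ for each of these balls $B$ that contains a bad point.

Fix a bad point $\Psi\in B$. Whenever $\widehat\Phi\in B$, the minimality of $\widehat\Phi$ and (A2) give

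$$\mathcal J_N(\Psi)-\mathcal J_N(\Phi^\circ)\;\le\;\mathcal J_N(\Psi)-\mathcal J_N(\widehat\Phi)\;\le\;C_2\operatorname{diam}B\;\le\;\frac\varepsilon2. \tag{2}$$

The left-hand sides of (1) and (2) then differ by more than $\varepsilon/2$, so $|\mathcal J-\mathcal J_N|>\varepsilon/4$ at $\Psi$ or at $\Phi^\circ$. Both points are deterministic, hence this has probability at most $2\delta(\frac\varepsilon4,N)$. $\square$

The proof is complete at this point and uses nothing that follows.

**Remark 3.4.** *The intermediate estimate [1, Lemma 4.16] has no factor $2$, and the factor can be dropped here too. Indeed, the deviation event at $\Phi^\circ$ is the same for all balls and need only be counted once. Moreover, a ball containing $\Phi^\circ$ has no bad point, because integrating* (A2) *gives $\mathcal J(\Psi)-\mathcal J(\Phi^\circ)\le\varepsilon/2$ for all $\Psi\in\mathcal M$ in that ball. Hence there are at most as many events as balls, and*

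$$\mathbb P[\mathcal E_{\rm gen}>\varepsilon]\le\nu\Big(\mathcal M,\frac{\varepsilon}{4C_2}\Big)\,\delta\Big(\frac\varepsilon4,N\Big). \tag{3}$$

Any concentration inequality for a single average provides a value of $\delta$. We record the most common choice.

**Lemma 3.5** (Hoeffding [11]). *If $X_1,\dots,X_N$ are i.i.d. with values in an interval of length $L>0$, then their average $\overline X$ satisfies $\mathbb P[\,|\overline X-\mathbb E\overline X|\ge t\,]\le2\exp(-2Nt^2/L^2)$ for all $t>0$.*

**Corollary 3.6.** *Assume* (A1) *and* (A2). *Put $L=C_1$ if the loss is non-negative and $L=2C_1$ otherwise. Then, for every $\varepsilon>0$,*

$$\mathbb P[\mathcal E_{\rm gen}>\varepsilon]\le2\,\nu\Big(\mathcal M,\frac{\varepsilon}{4C_2}\Big)\exp\Big(-\frac{N\varepsilon^2}{8L^2}\Big).$$

*Proof.* Apply Lemma 3.5 to $X_i=\ell(\Phi;x^i)$ with $t=\varepsilon/4$ and insert the result in (3). $\square$

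The Hoeffding constant printed in [1, Corollary 4.19] corresponds to $L=C_1$. It is not valid for general signed losses, as one sees from $N=1$, $t=0.9\,C_1$ and $\ell=\pm C_1$ with equal probabilities. This does not affect [1, Theorem 4.12], in which $\delta$ is any valid bound.

### 3.2. Comparison with the net argument

In its shorter, one-sided form, the usual proof begins with

$$\mathcal E_{\rm gen}\le\sup_{\Phi\in\mathcal M}(\mathcal J-\mathcal J_N)(\Phi)+(\mathcal J_N-\mathcal J)(\Phi^\circ). \tag{4}$$

It then assigns to each $\Phi$ a nearby center $\Phi_j$ and writes

$$(\mathcal J-\mathcal J_N)(\Phi)=\big[\mathcal J(\Phi)-\mathcal J(\Phi_j)\big]+(\mathcal J-\mathcal J_N)(\Phi_j)+\big[\mathcal J_N(\Phi_j)-\mathcal J_N(\Phi)\big]. \tag{5}$$

The two brackets are estimated by the Lipschitz continuity of $\mathcal J$ and of $\mathcal J_N$, and a union bound follows. The centers have to lie in $\mathcal M$, since (A2) is available only there. For such coverings this version also reaches the radius $\varepsilon/(4C_2)$, so the better constant is incidental.

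The proof of Theorem 3.2 keeps the union bound and the estimate for $\mathcal J_N$. It dispenses with

1. the reduction (4) to a supremum over the model class,
2. the decomposition (5) and the Lipschitz continuity of $\mathcal J$,
3. the centers of the balls and any condition on their position.

Merging (4) and (5) into one chain of inequalities does not achieve this. A center close to a bad point need not be bad, so the first bracket in (5) would remain. In our proof, $\mathcal J$ and $\mathcal J_N$ are never compared at a point that depends on the samples.

## 4. LEAST SQUARES PROBLEMS

This section shows that no uniform estimate is implicit in the argument. Assumption (A2) entered the proof of Theorem 3.2 only in (2), where it limits the growth of $\mathcal J_N$ away from its own minimizer. The same proof therefore gives the following statement.

**Corollary 4.1.** *Let $\varepsilon,r>0$. In place of* (A2), *assume that almost surely*

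$$\mathcal J_N(\Psi)-\mathcal J_N(\widehat\Phi)\le\frac\varepsilon2\qquad\text{for all }\Psi\in\mathcal M\text{ with }\|\Psi-\widehat\Phi\|_{\mathcal V}<2r. \tag{6}$$

*Then $\mathbb P[\mathcal E_{\rm gen}>\varepsilon]\le2\,\nu(\mathcal M,r)\,\delta(\frac\varepsilon4,N)$.*

*Proof.* Use balls of radius $r$ and replace the last two inequalities in (2) by (6). $\square$

**Example 4.2** (noise-free data). Let $\mathcal V$ consist of functions on $\Omega$ with $|v(x)|^2\le K\|v\|_{\mathcal V}^2$ for all $v$ and $x$. Let $\ell(\Phi;x)=|\Phi(x)-u(x)|^2$ with $u\in\mathcal M$. Since $\mathcal J_N(u)=0$, the minimizer $\widehat\Phi$ agrees with $u$ at every sample. Consequently,

$$\mathcal J_N(\Psi)-\mathcal J_N(\widehat\Phi)=\frac1N\sum_{i=1}^N|\Psi(x^i)-\widehat\Phi(x^i)|^2\le K\|\Psi-\widehat\Phi\|_{\mathcal V}^2,$$

and Corollary 4.1 yields

$$\mathbb P[\mathcal E_{\rm gen}>\varepsilon]\le2\,\nu\Big(\mathcal M,\sqrt{\frac{\varepsilon}{8K}}\Big)\,\delta\Big(\frac\varepsilon4,N\Big). \tag{7}$$

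The scale $\sqrt\varepsilon$ is the expected one for a quadratic loss. Its interest here is that (7) cannot be obtained by estimating the right-hand side of (4).

**Example 4.3.** Fix $N$, a number $0<s<1/(64N)$ and an integer $n\ge1/s$. In Example 4.2, let $\rho$ be uniform on $\Omega=\{1,\dots,n\}$ and let $\mathcal V=\mathbb R^n$ with the Euclidean norm, so that $K=1$. Take

$$u=0,\qquad\mathcal M=\{0,\Psi_1,\dots,\Psi_n\},\qquad\Psi_k=(1,\dots,1)-s\,e_k,\qquad\varepsilon=32s^2 .$$

If $m_k$ of the samples are equal to $k$, then

$$(\mathcal J-\mathcal J_N)(\Psi_k)=(2s-s^2)\Big(\frac{m_k}N-\frac1n\Big),$$

while both functionals vanish at $\Phi^\circ=0$.

For $m_k=0$ this deviation has modulus at most $2s/n\le2s^2<\varepsilon/4$. Since $\mathbb P[m_k>0]\le N/n$, we may take $\delta(\frac\varepsilon4,N)=N/n$. The two balls of radius $\sqrt{\varepsilon/8}=2s$ around $0$ and $(1,\dots,1)$ cover $\mathcal M$. Thus (7) gives the bound $4N/n$, which tends to zero as $n\to\infty$.

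On the other hand, the choice $k=x^1$ shows that for every sample

$$\sup_{\Phi\in\mathcal M}(\mathcal J-\mathcal J_N)(\Phi)\ge s\Big(\frac1N-\frac1n\Big)\ge\frac s{2N}>\varepsilon .$$

Hence the right-hand side of (4) always exceeds $\varepsilon$, and any argument starting from (4) gives only the trivial probability bound $1$. The true error is zero here, and the example serves only to distinguish the two methods.

## 5. ASSESSMENT AND OUTLOOK

The known proofs of [1, Theorem 4.12] are already elementary. The gain lies in removing their central intermediate statement, the uniform control of $\mathcal J-\mathcal J_N$. The theorem follows from the incompatibility of (1) and (2) when the quadrature is accurate at two fixed points, and these two points account for its factor $2$.

The proof of Theorem 3.2 uses neither the linear structure of $\mathcal V$ nor the independence of the samples. It therefore also applies to randomized quasi-Monte Carlo rules whose nodes each have law $\rho$, once a pointwise bound $\delta$ is known. Inexact optimization is covered as well. If only $\mathcal J_N(\widehat\Phi)\le\min_{\mathcal M}\mathcal J_N+\eta$ holds for a fixed $\eta\ge0$, then adding $\eta$ to the thresholds in (1) and (2) gives the same bound for $\mathbb P[\mathcal E_{\rm gen}>\varepsilon+\eta]$.

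Under (A1) and (A2), the order of the sample complexity remains that of [1], so the argument does not explain the faster convergence observed in the experiments there. Sharper estimates use more structure, as in the direct analysis of empirical minimizers by Bartlett and Mendelson [12], the restricted isometry approach of [13], or the chaining and peeling arguments of [5].
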